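# Selection Rules for Typed SLD-Resolution: No Computable Rule Finds Every Type Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Typed SLD-resolution (TSLD) adds the outcome *wrong* to logic programming. For a program without type errors, it reports a type error in a query whose tree is finitely erroneous, that is, finite with every branch ending in *wrong*. This verdict has been taken to be independent of the selection rule. We show that it is not, and ask whether one rule can find all the errors that any rule finds, as fair rules do for finite failure. We construct a fixed function-free program, with predicates of arity at most two and no type error, for which it is $\Sigma^0_1$-complete whether a query has a type error under some selection rule. For this program and function-free queries, the oracles that compute a rule finding all such errors are exactly those of PA degree, so no such rule is computable. Arity two is the threshold. For function-free programs and queries of arity at most one, the existence of a finitely erroneous tree is coNP-complete, and a computable rule finds one whenever it exists.

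## 1 Introduction

Type checking for logic programs has mostly been studied as a static analysis, as in [MO84]. Barbosa, Florido and Santos Costa [BFC22] moved it into the resolution engine. In their TSLD-resolution, a clash between constants of the same type gives *false*, and a clash between constants of different types gives *wrong*. Typed unification was later extended to regular types [BFC24], and an interpreter is now available [GBE26].

A TSLD-derivation continues after *false*, because a later atom may still give *wrong*. In [BFC22, Section 4.1] this is said to make the result independent of the selection rule, and [GBE26] relies on that claim when it fixes the leftmost rule. Independence does hold for success, but it fails for type errors.

**Example 1.** Take the program

```
p(1,1).
q(a).
```

where $0$ and $1$ have one type and $a$ has another. Selecting the leftmost atom gives
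$$p(0,X),q(X)\Longrightarrow \mathit{false},q(X)\Longrightarrow \mathit{false}.$$
Selecting the rightmost atom gives
$$p(0,X),q(X)\Longrightarrow p(0,a)\Longrightarrow \mathit{wrong}.$$
Each derivation is a whole TSLD-tree, so the query has a type error under one rule and not under the other.

Which rule should a type checker use, then? For finite failure of SLD-resolution the answer is classical: if some rule gives a finitely failed tree, every fair rule does [LM84]. Fairness does not settle Example 1, since both derivations are finite. Call a rule *complete* for a program if it gives a finitely erroneous tree whenever some rule does. For function-free programs and queries we prove the following.

1. For one fixed program of arity at most two with no type error, it is $\Sigma^0_1$-complete whether a query has a type error under some rule (Theorem 1). Under the leftmost rule the question is decidable.
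2. Complete rules always exist, and every oracle of PA degree computes one. For the fixed program, no other oracle does (Theorem 2).
3. With the finite derivations of [BFC22], it is $\Pi^0_1$-complete whether a program of arity at most two has a type error under some rule (Theorem 3).
4. At arity at most one, the existence of a finitely erroneous tree is coNP-complete, and there is a computable complete rule (Theorem 4).

To our knowledge, these questions have not been considered before. The closest earlier result is on active context-free games [MSS06], where one player selects a position in a word and the other selects a production. Those games are undecidable in general and decidable for left-to-right strategies. We use the same division of roles. However, their winning condition is a regular language that inspects the whole word, while a TSLD-step inspects a single atom. Rewriting single atoms without function symbols is a weak mechanism: for single-headed Constraint Handling Rules over constants, the existence of a terminating computation is decidable [GMMS10].

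Our main construction compares two arbitrarily long words that share one variable. The variable can receive a value only once, but the threat of binding it forces the two words to be read at the same pace. This use of threats is in the spirit of Defender's forcing [JS08]. The encodings of grammars as clauses [PW80] and of computations as pairs of context-free languages [Har67] are classical.

Section 2 recalls the definitions, and Section 3 describes atom selection as a game. Section 4 presents the comparison of words, from which Section 5 derives the undecidability results. Section 6 treats monadic programs and Section 7 concludes. The proofs are in the appendix.

## 2 Preliminary Concepts

### 2.1 Programs and Typed Unification

All programs and queries in this paper are *function-free*: every term is a variable or a constant. Each constant has a base type. Our constructions use integers, together with two constants $a$ and $b$ of a second type. We assume that every predicate symbol in use has at least one clause. A program or query is *binary* if its predicates have arity at most two, and *monadic* if they have arity at most one.

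On two function-free atoms with the same predicate, the typed unification algorithm of [BFC22] returns:

- an mgu, if the atoms are unifiable;
- *wrong*, if they are not unifiable even after each constant is replaced by its type;
- *false*, otherwise.

Indeed, the occurs check never applies, and each rewriting step preserves the solutions of the equations obtained by replacing constants by types. We fix an effective choice of mgus and fresh variables.

### 2.2 TSLD-trees and Type Errors

A *step* selects an atom $A$ of a query and a renamed clause $H\leftarrow\bar B$ for its predicate. There are three outcomes.

- If typed unification of $A$ and $H$ returns $\theta$, then $A$ is replaced by $\bar B$ and $\theta$ is applied to the query.
- If it returns *false*, then $A$ is deleted, no variable is bound, and the query is marked *false*.
- If it returns *wrong*, then the whole query becomes *wrong*.

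A *derivation* is a finite sequence of steps that ends in *wrong* or in a query without atoms. In the first case it is *erroneous*.

A *selection rule* $R$ chooses an atom of the current query, and may depend on all earlier steps. In the TSLD-tree of a query under $R$, each node that contains an atom has one child for every clause for the selected predicate. The tree is *finitely erroneous* if it is finite and all its leaves are *wrong*.

The *generic query* of a program $P$ has one atom $p(X_1,\dots,X_n)$ for each predicate, with all variables distinct. The following definition is that of [BFC22], with the rule made explicit.

**Definition 1 (Type Errors under a Rule).** A clause is *blamed under $R$* if every derivation that uses it in the tree of the generic query under $R$ is erroneous. A program has a *type error under $R$* if it has such a clause. A query has a *type error under $R$* if the program has none under $R$ and the query's tree under $R$ is finitely erroneous.

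In [GBE26] the generic query is a single atom, for the predicate of the clause being tested. Our proofs apply to both versions.

### 2.3 Oracles

Let $\varphi_x$ be the partial computable function with index $x$. An oracle has *PA degree* if it computes a complete consistent extension of Peano arithmetic. It is standard (see [JS72] and [DH10, Chapter 2]) that each of the following conditions is equivalent to having PA degree.

- **(PA1)** For every $\{0,1\}$-valued partial computable function, the oracle computes a total $\{0,1\}$-valued extension.
- **(PA2)** The oracle computes a total $\gamma:\mathbb N\to\{0,1\}$ such that $\gamma(x)=\varphi_x(x)$ whenever $\varphi_x(x)\in\{0,1\}$.

No such $\gamma$ is computable, as one sees by evaluating it at an index of $1-\gamma$.

## 3 The Selection Game

Fix a program. We view a step as a round of a game: *Selector* chooses the atom and *Defender* chooses the clause. Selector wins if *wrong* is reached. Trees are finitely branching, so a selection rule wins from $Q$ exactly when its tree for $Q$ is finitely erroneous.

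**Definition 2 (Exposable Query, Complete Rule).** The *rank* of $Q$ is the least height of a finitely erroneous tree for $Q$, or $\infty$ if there is none. A query of finite rank is *exposable*, and any other query is *safe*. A rule is *complete* if its tree for every exposable query is finitely erroneous.

The rank depends neither on the order of the atoms nor on the mark *false*, so we usually ignore both. We give *wrong* rank $0$. For a query with at least one atom,
$$\operatorname{rank}(Q)=1+\min_A\max_C\ \operatorname{rank}(Q_{A,C}),$$
where $Q_{A,C}$ is the result of the step with atom $A$ and clause $C$. In particular, every atom of a safe query has a clause that leads to a safe query.

For an exposable query, call the leftmost atom attaining the minimum its *best atom*. The condition $\operatorname{rank}(Q)\le n$ is decidable by exhaustive search. Hence exposability is in $\Sigma^0_1$, and the position of the best atom is a partial computable function of $Q$.

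**Lemma 1 (Properties of the Game).**

1. *Adding atoms to a query does not increase its rank.*
2. *If $Q_1$ and $Q_2$ share no variable, their conjunction is safe iff both are safe.*
3. *A rule that selects the best atom of every exposable query is complete. Its trees for exposable queries contain no step that gives false.*

By part 3, the exposable queries are the same if derivations stop at the first *false*. So the difficulty of recognising them does not come from continuing after failure.

For the leftmost rule, a tabulation argument in the style of [TS86] applies.

**Proposition 1 (Leftmost Rule).** *Given a function-free program and query, it is decidable whether the tree under the leftmost rule is finitely erroneous.*

## 4 Comparing Words

We represent two words by two chains of atoms that start at a common variable $K$. Selector advances along a chain by identifying its next variable with $K$. Defender may refuse the move by binding $K$ to an integer, and this refusal loses if the two chains are being read at the same pace.

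### 4.1 The Comparison Program

Let $\Sigma$ be a finite alphabet. For each *side* $s\in\{1,2\}$, *parity* $\pi\in\{0,1\}$ and letter $\sigma\in\Sigma$, choose positive integers $\langle s,\pi\rangle$ and $\langle s,\pi,\sigma\rangle$, all distinct. We call them *codes*.

**Definition 3 (Comparison Program).** The program $P_\Sigma$ has the clauses
$$
\begin{array}{lll}
e(0). & & \\
r_c(c,W)\leftarrow e(W).\quad & r_c(a,W). & \\
m_c(c,W). & m_c(W,W). & m_c(b,W)\leftarrow e(W).\\
k_{c,d}(c,W). & k_{c,d}(d,W).\quad & k_{c,d}(b,W)\leftarrow e(W).
\end{array}
$$
There is a predicate $r_c$ for $c=0$ and for each code $c$, and a predicate $m_c$ for each $c=\langle s,\pi\rangle$. There is a predicate $k_{c,d}$ for each pair $c=\langle1,\pi,\sigma\rangle$, $d=\langle2,\pi,\tau\rangle$ with $\sigma\ne\tau$. The clauses of each predicate are numbered from left to right.

**Lemma 2 (Traps).** *Let $Y$ be a variable and $c$ a code. A query is exposable if it contains $e(a)$, or both $e(Y)$ and $r_0(Y,a)$, or both $r_c(c,Y)$ and $r_0(Y,a)$.*

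### 4.2 Words as Queries

**Definition 4 (Cell).** The *cell* from $X$ to $Y$ with side $s$, parity $\pi$ and letter $\sigma$ consists of the atoms
$$m_c(X,Y),\quad r_{\langle s,\pi\rangle}(X,Y),\quad r_{\langle s,\pi,\sigma\rangle}(X,Y),\quad r_0(Y,a),$$
where $c=\langle2,\pi\rangle$ if $s=1$, and $c=\langle1,1-\pi\rangle$ if $s=2$. We call $c$ the *challenge* of the cell, $\langle s,\pi\rangle$ and $\langle s,\pi,\sigma\rangle$ its *labels*, and $r_0(Y,a)$ its *guard*.

For a letter $\sigma$, let $[\sigma]_s(X,Y)$ consist of two cells with side $s$ and letter $\sigma$. The first has parity $0$ and goes from $X$ to a fresh variable $Z$. The second has parity $1$ and goes from $Z$ to $Y$. For non-empty words put
$$[\alpha\beta]_s(X,Y)=[\alpha]_s(X,Z),[\beta]_s(Z,Y),$$
again with $Z$ fresh. Let $J(K)$ be the list of all atoms $k_{c,d}(K,a)$. For non-empty words $u$ and $v$ define
$$Q(u,v)=J(K),\ [u]_1(K,E_1),\ [v]_2(K,E_2).$$

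We number the cells on each side from $0$. Cell $(s,h)$ has parity $h\bmod 2$ and goes from $X^s_h$ to $X^s_{h+1}$, where $X^1_0=X^2_0=K$.

**Lemma 3 (Exposing a Difference).** *If neither of $u,v$ is a prefix of the other, then $Q(u,v)$ is exposable.*

### 4.3 The Defence

For the converse, Defender needs a reply to every atom, including atoms far from $K$ and atoms left over from earlier moves.

**Definition 5 (The Defence).** In a play from $Q(u,v)$, Defender keeps two counters $h_1,h_2$, initially $0$. The cells $(1,h_1)$ and $(2,h_2)$, when they exist, are the *head cells*. A code is *shown* if it is a label of a head cell. Defender answers an $e$-atom with its only clause. For any other atom, with first argument $t$, the reply is as follows.

- **(D1)** If $t=a$, use the last clause of the predicate.
- **(D2)** If $t$ is an integer, use the first clause.
- **(D3)** If $t$ is a variable and the predicate is $r_c$, use the second clause.
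- **(D4)** If $t$ is a variable and the predicate is $k_{c,d}$, use the first clause if $c$ is not shown, and otherwise the second clause if $d$ is not shown. If both are shown, the defence is *stuck*.
- **(D5)** Suppose that $t$ is a variable and the predicate is $m_c$. If the atom belongs to a head cell $(s,h_s)$ and $c$ is shown, use the second clause, and increment $h_s$ if the second argument is a variable. For all other such atoms, use the first clause.

**Example 2.** Suppose Selector starts with the $m$-atom of cell $(1,0)$. Its challenge $\langle2,0\rangle$ is shown, so Defender identifies $X^1_1$ with $K$. Suppose Selector next tries to advance on side 1 again. The new challenge $\langle2,1\rangle$ is not shown, so Defender binds $K$ to it. The following lemma shows that Selector can no longer win, whatever the words are.

**Lemma 4 (Correctness of the Defence).** *No step made according to the defence gives wrong. The defence can be stuck only if $K$ is unbound, $h_1=h_2$, and the two head cells have different letters.*

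## 5 Undecidability

### 5.1 Grammars

We now let Defender generate the two words. We use context-free grammars without empty right-hand sides, in which every nonterminal derives a terminal word. Each grammar is assigned a side $s$, and different grammars have different nonterminals.

Each nonterminal $N$ becomes a binary predicate, and we put $[N]_s(X,Y)=N(X,Y)$. Each production $N\to\alpha$ becomes the *grammar clause*
$$N(X,Y)\leftarrow[\alpha]_s(X,Y).$$

A step with a grammar clause always succeeds and binds no variable of the query. Defender can therefore fix parse trees in advance, expand nonterminals along them, and answer the other atoms as in the fully expanded query. Deleting the expansion steps from such a play leaves a play from the fully expanded query. In this way the defence and Lemma 4 extend to queries with nonterminals.

**Lemma 5 (Absence of Blame).** *Suppose that each predicate of a program has an atom with a successful derivation. Then a clause whose body has a successful derivation is not blamed under any rule. These conditions hold for the predicates and clauses of $P_\Sigma$ and of the grammars.*

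### 5.2 Type Errors in Queries

For $i\in\{0,1\}$, let $M_i$ be a deterministic one-tape Turing machine that halts on $x$ iff $\varphi_x(x)=i$. We write configurations as words. Both machines start from $w_x=q_01^x$ and make at least one move. Let $\Sigma$ consist of the configuration symbols and three new letters $\#,\dashv_1,\dashv_2$. Writing $w^{\mathrm{rev}}$ for reversal and $\vdash_i$ for a move of $M_i$, put
$$L^1_i=\{w^{\mathrm{rev}}\#w'\#\ :\ w\vdash_i w'\}^*\dashv_1,\qquad L^2_i=\{w\#(w')^{\mathrm{rev}}\#\ :\ w\vdash_i w'\}^*\dashv_2 .$$
These languages are context-free [Har67, HU79]. The next lemma is a form of the usual argument about valid computations.

**Lemma 6 (Common Prefixes).** *$M_i$ halts on $x$ iff there is a bound on the lengths of the common prefixes of $u$ and $v$, over all $u\in w_x\#L^1_i$ and $v\in L^2_i$.*

For each $L^s_i$, take a grammar in Greibach normal form with side $s$ and start symbol $S^s_i$. The program $P_*$ consists of $P_\Sigma$, the clauses of these four grammars, and the four clauses
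$$g^s_i(X,i)\leftarrow S^s_i(X,Y).$$
For $x\in\mathbb N$ define
$$Q_x=J(K),\ [w_x\#]_1(K,Y),\ g^1_0(Y,V),\ g^1_1(Y,V),\ g^2_0(K,V),\ g^2_1(K,V).$$

The first $g$-atom to be selected binds $V$ to its subscript $i$. From then on, the two $g$-atoms with subscript $1-i$ can only give *false*. Selector must therefore commit to one machine before seeing any of its computation.

**Lemma 7 (Simulation).**

1. *If $M_0$ or $M_1$ halts on $x$, then $Q_x$ is exposable.*
2. *Every selection rule $R$ for $P_*$ computes a total function $\gamma_R:\mathbb N\to\{0,1\}$ with this property: if the tree of $Q_x$ under $R$ is finitely erroneous, then $M_{\gamma_R(x)}$ halts on $x$.*
3. *If $R$ begins by selecting the leftmost atom of $Q_x$, its tree for $Q_x$ is not finitely erroneous.*

Part 3 covers the leftmost rule. It also covers the fair rule that selects the leftmost of the oldest atoms.

**Theorem 1 (Type Errors in Queries).** *The function-free binary program $P_*$ has no type error under any selection rule. The set of function-free queries that have a type error with respect to $P_*$ under some rule is $\Sigma^0_1$-complete. So is its subset of queries that have no type error under the leftmost rule.*

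### 5.3 Complete Selection Rules

Theorem 1 alone does not exclude a computable complete rule. With function symbols, finite failure is also $\Sigma^0_1$-complete, and yet a computable fair rule detects it. The commitment to one machine in $Q_x$ is what excludes such a rule here.

**Theorem 2 (Degrees of Complete Rules).** *For every function-free program, every oracle of PA degree computes a rule that is complete for function-free queries. Every such rule for $P_*$ has PA degree. In particular, $P_*$ has no computable complete rule.*

### 5.4 Type Errors in Programs

Blame is a condition on all finite derivations, so it does not require the tree to be finite. This changes the complexity.

**Theorem 3 (Type Errors in Programs).** *With blame defined by finite derivations, as in Definition 1, it is $\Pi^0_1$-complete whether a function-free binary program has a type error under some selection rule. If infinite branches are counted as non-erroneous derivations, the problem is $\Sigma^0_1$-hard.*

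## 6 Monadic Programs

The chains of Section 4 need two arguments. With only one, a query splits into independent components, each with at most one variable. A component can still grow without bound during a play, but its safety has a short certificate.

**Theorem 4 (Monadic Programs).** *Given a function-free monadic program and query, it is coNP-complete whether the query is exposable. Every such program has a computable rule that is complete for function-free queries.*

This theorem is about the existence of a finitely erroneous tree. Unlike Theorem 1, it does not require the program to be free of type errors.

## 7 Conclusions and Future Work

In TSLD-resolution, the selection rule determines which type errors are reported. For function-free programs, the errors of a query under the leftmost rule can be found by tabulation. However, no computable rule finds all the errors that other rules would find, even for one fixed binary program. A definition of type error by TSLD-trees should therefore state its selection rule.

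**Restricted rules:** our winning strategies switch between two parts of a query arbitrarily often. We do not know the complexity of exposability when the number of such switches is bounded.

**Conditions for independence:** if the program and the query together contain at most one constant of each type, no step gives *false*. Then *wrong* is ordinary failure, and every fair rule finds the error if any rule does. It would be useful to have weaker conditions, for example on modes, with the same effect.

## References

[Apt97] K. R. Apt. *From Logic Programming to Prolog*. Prentice Hall, 1997.

[BFC22] J. Barbosa, M. Florido, V. Santos Costa. Typed SLD-resolution: dynamic typing for logic programming. arXiv:2208.00192, 2022.

[BFC24] J. Barbosa, M. Florido, V. Santos Costa. Regular typed unification. arXiv:2404.16406, 2024.

[DH10] R. Downey, D. Hirschfeldt. *Algorithmic Randomness and Complexity*. Springer, 2010.

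[GBE26] E. Gallifa-Tronch, J. Barbosa, S. Escobar. MaudeTypedLog: a typed interpreter for Prolog in Maude. arXiv:2607.20184, 2026.

[GMMS10] M. Gabbrielli, J. Mauro, M. C. Meo, J. Sneyers. Decidability properties for fragments of CHR. arXiv:1007.4476, 2010.

[Har67] J. Hartmanis. Context-free languages and Turing machine computations. *Proc. Symposia in Applied Mathematics* 19, 1967.

[HU79] J. E. Hopcroft, J. D. Ullman. *Introduction to Automata Theory, Languages, and Computation*. Addison-Wesley, 1979.

[JS72] C. G. Jockusch, R. I. Soare. $\Pi^0_1$ classes and degrees of theories. *Trans. AMS* 173, 1972.

[JS08] P. Jančar, J. Srba. Undecidability of bisimilarity by Defender's forcing. *J. ACM* 55(1), 2008.

[LM84] J.-L. Lassez, M. J. Maher. Closures and fairness in the semantics of programming logic. *Theoretical Computer Science* 29, 1984.

[MO84] A. Mycroft, R. A. O'Keefe. A polymorphic type system for Prolog. *Artificial Intelligence* 23, 1984.

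[MSS06] A. Muscholl, T. Schwentick, L. Segoufin. Active context-free games. *Theory of Computing Systems* 39, 2006.

[PW80] F. Pereira, D. H. D. Warren. Definite clause grammars for language analysis. *Artificial Intelligence* 13, 1980.

[TS86] H. Tamaki, T. Sato. OLD resolution with tabulation. *Proc. ICLP*, 1986.

## A Proofs of the Results

### Lemma 1 (Properties of the Game)

*Proof.* (1) Selector ignores the added atoms. An atom that is never selected affects no step.

(2) If both parts are safe, Defender keeps each of them safe separately, since they remain variable disjoint. The converse follows from (1).

(3) The rank decreases at each step, so the tree is finitely erroneous. A step giving *false* would lower the rank by deleting an atom, contrary to (1). ∎

### Proposition 1 (Leftmost Rule)

*Proof.* Make the query the body of the only clause for a new nullary predicate $z$. Write $A\Downarrow\eta$ if some leftmost derivation from the atom $A$ ends without *wrong*, and $\eta$ is the composition of its mgus restricted to $A$. Up to renaming, there are finitely many pairs $(A,\eta)$ over the symbols of the program and query.

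With new variables always renamed apart, $\Downarrow$ is the least relation closed under two rules.

- If some clause gives *false* on $A$, then $A\Downarrow\mathit{id}$.
- Let $\theta_0$ be the mgu of $A$ and the head of $H\leftarrow B_1,\dots,B_n$. If $\theta_{j-1}(B_j)\Downarrow\eta_j$ and $\theta_j=\eta_j\circ\theta_{j-1}$ for $1\le j\le n$, then $A\Downarrow\theta_n|_A$.

So $\Downarrow$ can be computed by saturation. Say that $A$ *calls* $\theta_{j-1}(B_j)$ whenever the conditions of the second rule hold for the indices below $j$. Up to renaming, this is a finite computable graph.

The tree has a non-erroneous leaf iff $z\Downarrow\mathit{id}$. On an infinite branch, each selected atom whose evaluation never finishes calls another such atom, so a cycle is reachable from $z$. Conversely, a reachable cycle can be repeated to give an infinite branch. Both conditions are decidable. ∎

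### Lemma 2 (Traps)

*Proof.* By Lemma 1(1), other atoms can be ignored. Selecting $e(a)$ gives *wrong*.

In the second case, select $r_0(Y,a)$. Its first clause introduces $e(a)$, and its second clause turns $e(Y)$ into $e(a)$.

In the third case, select $r_c(c,Y)$. Its first clause leads to the second case, and its second clause gives *wrong*. ∎

### Lemma 3 (Exposing a Difference)

*Proof.* Let $n$ be least such that cells $(1,n)$ and $(2,n)$ have different letters. Selector selects the $m$-atoms of the cells
$$(1,0),(2,0),(1,1),(2,1),\dots,(1,n-1),(2,n-1)$$
in this order, for as long as Defender uses the second clause. Each such reply identifies the next variable of that side with $K$, and leaves $K$ unbound.

Consider one of these selections, $m_c(K,Y)$. If it belongs to cell $(1,h)$, then cell $(2,h)$ currently goes from $K$ to a variable $Y'\ne K$. If it belongs to cell $(2,h)$, the same holds for cell $(1,h+1)$. In both cases $c$ is a label of that other cell, so the query contains $r_c(K,Y')$ and $r_0(Y',a)$.

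If Defender uses the first clause, $K$ becomes $c$ and Lemma 2 applies. If Defender uses the third clause, $e(Y)$ is added while the guard $r_0(Y,a)$ is present, and Lemma 2 applies again.

Otherwise we reach a query in which cells $(1,n)$ and $(2,n)$ both start at $K$. Let $\pi$ be their parity and $\sigma\ne\tau$ their letters. Selector selects $k_{c,d}(K,a)$ with $c=\langle1,\pi,\sigma\rangle$ and $d=\langle2,\pi,\tau\rangle$. The first two clauses bind $K$ to a label of one of these cells, and the third adds $e(a)$. Lemma 2 applies in all three cases. ∎

### Lemma 4 (Correctness of the Defence)

*Proof.* Let $\theta$ be the substitution accumulated on the variables of $Q(u,v)$. When a variable is identified with $K$, we call the result $K$. We prove the following invariant, which holds initially.

- **(I0)** The query consists of the $\theta$-instances of the atoms of $Q(u,v)$ not yet selected, and of atoms $e(c)$ with $c$ a code.
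- **(I1)** We have $h_1-h_2\in\{0,1\}$. For $h<h_s$, the $m$-atom of cell $(s,h)$ has been selected. For $h\le h_s$, we have $\theta(X^s_h)=\theta(K)$.
- **(I2)** For $h>h_s$, the term $\theta(X^s_h)$ is $X^s_h$, or $a$, or the challenge of cell $(s,h)$ if that cell exists.
- **(I3)** The term $\theta(K)$ is $K$, or $a$, or a code that is not shown.

An atom $e(c)$ gives *false*, because codes are non-zero integers. The first argument $t$ of any other atom is $a$, a code or a variable, so one of (D1)–(D5) applies.

*Case (D1).* An $r$-atom succeeds with a fact and binds no variable of the query. An $m$-atom or $k$-atom gives *false*, because $a$ and $b$ are different constants of the same type.

*Case (D2).* An $m$-atom or $k$-atom either gives *false* or succeeds with a fact, and binds no variable of the query. An atom $r_c(t,t')$ gives *false* unless $t=c$.

Suppose that $t=c$. Then $c\neq0$, so the atom is not a guard. Hence $c$ is a label of the atom's cell $(s,h)$, and $\theta(X^s_h)=c$. The challenge of a cell is never one of its labels, so (I2) excludes $h>h_s$. The labels of a head cell are shown, so (I1) and (I3) exclude $h=h_s$. Thus $h<h_s$, and (I1) gives
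$$t'=\theta(X^s_{h+1})=\theta(K)=c.$$
The step only adds $e(c)$.

*Case (D3).* The step binds $t$ to $a$, which (I2) and (I3) allow.

*Case (D4).* Here $t=K$. Unless the defence is stuck, $K$ is bound to a code that is not shown. If it is stuck, the head cells have equal parities and different letters. By (I1), equal parities imply $h_1=h_2$. This is the situation described in the lemma.

*Case (D5).* The atom is $m_c(t,t')$ and belongs to a cell $(s,h)$ with challenge $c$. By (I1), $h\ge h_s$. If $h>h_s$, the step binds $X^s_h$ to $c$, as (I2) allows. If $h=h_s$ and $c$ is not shown, it binds $K$ to $c$, as (I3) allows.

It remains to consider $h=h_s$ with $c$ shown. The step unifies the unbound variable $K$ with $t'$, so it succeeds. By (I2) there are three possibilities.

- The term $t'$ is $a$. Then (I3) is preserved.
- The term $t'$ is the challenge of cell $(s,h+1)$. This code has the same side as $c$ and the opposite parity. Since $c$ is shown, $t'$ is not, and (I3) is preserved.
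- The term $t'$ is $X^s_{h+1}$. It is identified with $K$, which stays unbound, and $h_s$ is incremented. Since $c$ was shown, before the step we had $h_1=h_2$ if $s=1$, and $h_1=h_2+1$ if $s=2$. So (I1) is preserved.

In every case the invariant is preserved and the step does not give *wrong*. ∎

### Lemma 5 (Absence of Blame)

*Proof.* Let $C$ be a clause whose body succeeds. The atoms of the generic query are most general and variable disjoint, so that query has a successful SLD-derivation using $C$. By the switching lemma [Apt97, Chapter 3], a successful SLD-derivation can be reordered to follow any given selection rule, with the same input clauses. The result is a non-erroneous TSLD-derivation using $C$, so $C$ is not blamed.

Each predicate of $P_\Sigma$ has a fact, and the body $e(W)$ succeeds. A cell succeeds when both its variables are replaced by $a$. By induction on a parse tree, $N(a,a)$ succeeds for every nonterminal $N$. So the body of each grammar clause succeeds with all its variables replaced by $a$, and hence also uninstantiated. ∎

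### Lemma 6 (Common Prefixes)

*Proof.* Let $z_0=w_x,z_1,\dots$ be the computation of $M_i$ on $x$. Let $H$ be the finite or infinite concatenation of the blocks
$$z_0\#,\quad z_1^{\mathrm{rev}}\#,\quad z_2\#,\quad z_3^{\mathrm{rev}}\#,\quad\dots$$
If $H$ is infinite, each of its finite prefixes extends to a word of $w_x\#L^1_i$ and to a word of $L^2_i$. So there is no bound.

For the converse, take $u$ and $v$ in these languages. Let $n$ be largest such that both begin with the first $n$ blocks of $H$. If $n=0$, then $u$ begins with the first block. If $n>0$, the last shared block opens a pair of blocks in $v$ when $n$ is odd, and in $u$ when $n$ is even. By determinism, the second block of that pair is the next block of $H$.

Thus one of the words continues with the next block of $H$ and, by the choice of $n$, the other does not. Every common prefix of $u$ and $v$ is therefore a prefix of $H$. If $M_i$ halts, $|H|$ is a bound. ∎

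### Lemma 7 (Simulation)

*Proof.* (1) Suppose that $M_i$ halts on $x$, and let $n$ be the bound of Lemma 6. Selector selects the atoms $g^1_i$ and $g^2_i$. On each side, Selector then expands the leftmost nonterminal until that side begins with more than $n$ letters or has no nonterminal left. In Greibach normal form, each expansion lengthens the terminal prefix, so this takes a bounded number of steps.

Let $u'$ and $v'$ be the resulting maximal terminal prefixes. They extend to words $u\in w_x\#L^1_i$ and $v\in L^2_i$. If $u'$ were a prefix of $v'$, it would have length at most $n$. It would then be all of $u$ and contain $\dashv_1$, which does not occur in $v$. Symmetrically, $v'$ is not a prefix of $u'$. The query contains a variant of $Q(u',v')$, so it is exposable by Lemmas 3 and 1(1).

(2) Play $R$ against the defence from $Q_x$ until $R$ first selects a $g$-atom. Call this part of the play the *opening*.

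During the opening no cell of side 2 is available. So $h_2=0$ and $h_1\le1$, and both head cells belong to first letters. The replies of the defence are therefore the same for all $u$ beginning with $w_x\#$ and all $v$ beginning with $q_0$, and we can compute them without choosing $u$ and $v$. Both head cells have the letter $q_0$, so by Lemma 4 the defence is not stuck and *wrong* is not reached.

Since $P_\Sigma$ has no recursion, $R$ must select a $g$-atom after finitely many steps. Let $\gamma_R(x)$ be its subscript $i$. This defines a total function computable from $R$.

Suppose that $M_i$ does not halt on $x$, and let $n\ge1$. By Lemma 6 there are $u\in w_x\#L^1_i$ and $v\in L^2_i$ with a common prefix of length $n$. In particular, $v$ begins with $q_0$. After the opening, Defender expands $g^1_i$ and $g^2_i$ along parse trees that produce these words, and continues the defence. The other two $g$-atoms give *false* if selected, and the binding of $V$ affects no further atom.

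The whole play, including the opening, thus projects to a play of the defence from $Q(u,v)$. Before each of the first $n$ steps we have $h_2<n$, so the head cells have the same letter whenever $h_1=h_2$. By Lemma 4, the tree under $R$ has a branch that does not reach *wrong* within $n$ steps. As $n$ is arbitrary, the tree is not finitely erroneous.

(3) The first selected atom is a $k$-atom, so the first step of the opening binds $K$. Let $i=\gamma_R(x)$. Choose any $u\in w_x\#L^1_i$ and any $v\in L^2_i$ that begins with $q_0$. Such a $v$ exists because $M_i$ makes at least one move. Continue as in (2). Since $K$ is bound, the defence is never stuck, and this branch never reaches *wrong*. ∎

### Theorem 1 (Type Errors in Queries)

*Proof.* The atoms $g^s_i(a,i)$ and the bodies $S^s_i(X,Y)$ succeed. So Lemma 5 applies to every clause of $P_*$, and $P_*$ has no type error under any rule. A query therefore has a type error under some rule iff it is exposable, which is a $\Sigma^0_1$ condition. By Proposition 1, the subset in the statement is also in $\Sigma^0_1$.

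By Lemma 7(1) and (2), $Q_x$ is exposable iff $\varphi_x(x)\in\{0,1\}$, and the set of such $x$ is $\Sigma^0_1$-complete. By Lemma 7(3), no $Q_x$ has a type error under the leftmost rule. Hence $x\mapsto Q_x$ is a reduction to both sets. ∎

### Theorem 2 (Degrees of Complete Rules)

*Proof.* For exposable $Q$, let $f(Q,j)$ be $1$ if the $j$-th atom of $Q$ is its best atom, and $0$ otherwise. The function $f$ is partial computable. By (PA1), an oracle of PA degree computes a total extension $F$. Consider the rule that selects the first atom whose position $j$ satisfies $F(Q,j)=1$, or the leftmost atom if there is none. It selects the best atom of every exposable query, so it is complete by Lemma 1(3).

Conversely, let $R$ be complete for $P_*$, and suppose that $\varphi_x(x)=i\in\{0,1\}$. By Lemma 7(1), $Q_x$ is exposable, so its tree under $R$ is finitely erroneous. By Lemma 7(2), $M_{\gamma_R(x)}$ halts on $x$, which means that $\gamma_R(x)=i$. Thus $R$ satisfies (PA2). ∎

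### Theorem 3 (Type Errors in Programs)

*Proof. Membership.* Fix a clause $C$. For each $n$ we can decide whether atoms can be selected in the first $n$ levels of the tree of the generic query so that no non-erroneous derivation of length at most $n$ uses $C$. There are finitely many ways to make these selections. By König's lemma, $C$ is blamed under some rule iff they can be made for every $n$. This condition is in $\Pi^0_1$, and so is its disjunction over the finitely many clauses.

*Hardness.* Disjointness of two non-empty context-free languages is $\Pi^0_1$-complete, by the standard reduction from Turing machine computations [HU79, Chapter 8]. Append the same new end letter to both languages. Take grammars for the results, with sides $1,2$ and start symbols $S^1,S^2$. To $P_\Sigma$ and the grammar clauses add the fact $\mathit{go}$ and the clause
$$C:\qquad \mathit{go}\leftarrow J(K),\ S^1(K,E_1),\ S^2(K,E_2).$$
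By Lemma 5, only $C$ can be blamed.

Suppose that the two grammars generate a common word $u$. Against any rule, Defender answers $\mathit{go}$ with $C$ and follows the defence along two parse trees of $u$. By Lemma 4 the defence is never stuck. The other atoms of the generic query share no variables with this part or with each other, and Defender follows a successful derivation for each. The play is finite, because the parse trees are finite and $P_\Sigma$ has no recursion. It is a non-erroneous derivation using $C$, so $C$ is not blamed.

Suppose that the languages are disjoint. Consider the rule that selects $\mathit{go}$, then selects nonterminal atoms descending from it for as long as there are any, and then behaves as a complete rule. Each finite branch through $C$ reaches a query containing some $Q(u,v)$ with $u\ne v$. Because of the end letter, neither word is a prefix of the other. By Lemma 3 the branch ends in *wrong*, so $C$ is blamed.

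*Infinite branches.* For the last statement, add to $P_*$ the fact $\mathit{go}$ and the clause $\mathit{go}\leftarrow Q_x$. Again only this clause can be blamed. If $Q_x$ is exposable, the clause is blamed under the rule that selects $\mathit{go}$ and then behaves as a complete rule. If $Q_x$ is safe, Defender can use the clause, solve the other generic atoms, and avoid *wrong* under every rule. Hardness follows as in Theorem 1. ∎

### Theorem 4 (Monadic Programs)

*Proof.* A *star* is a query whose atoms all have the same variable as their argument. The *components* of a monadic query are its individual ground atoms and its maximal stars. By Lemma 1(2), a query is safe iff all its components are safe.

*Certificates.* Given $P$ and $Q$, let $\mathcal K$ consist of all ground atoms over their symbols, the components of $Q$, and the components of the clause bodies, up to renaming. This set has polynomial size.

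A *certificate* consists of a set $\mathcal S\subseteq\mathcal K$ containing the components of $Q$, together with two sets for each star $M\in\mathcal S$. These are a set $T_M$ of unary predicates containing those of $M$, and a set $U_M$ of constants of $P$ and $Q$. We require the following.

- **(a)** Each ground atom in $\mathcal S$ has a step that does not give *wrong* and whose result has all its components in $\mathcal S$.
- **(b)** If $p\in T_M$ and $c\in U_M$, then $p(c)\in\mathcal S$.
- **(c)** Each $p\in T_M$ has a clause of one of two kinds:
  - $p(c)\leftarrow\bar B$, where $c\in U_M$ and all components of $\bar B$ are in $\mathcal S$;
  - $p(X)\leftarrow\bar B$, where the atoms of $\bar B$ containing $X$ have predicates in $T_M$, and the other components of $\bar B$ are in $\mathcal S$.

These conditions can be checked in polynomial time. We show that $Q$ is safe iff it has a certificate.

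*A certificate implies safety.* Defender maintains that every component is a ground atom in $\mathcal S$ or a star whose predicates lie in a single set $T_M$. Ground atoms are answered by (a), and atoms of stars by (c). If the variable of a star becomes bound to $c\in U_M$, its remaining atoms are in $\mathcal S$ by (b). So *wrong* is never reached.

*Safety implies a certificate.* Let $Q$ be safe, and let $\mathcal S$ be the set of safe members of $\mathcal K$. It contains the components of $Q$ and satisfies (a).

We consider stars on a variable $X$, including the empty star. Write $N\to N'$ if a step with a clause whose head has a variable argument takes $N$ to a safe query, and the atoms of that query containing $X$ form $N'$. Let $U(N)$ be the set of constants $c$ of $P$ and $Q$ for which $N[X\mapsto c]$ is safe. We claim that
$$N\to N'\quad\text{implies}\quad U(N')\subseteq U(N).$$
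Indeed, let $c\in U(N')$ and let $p(X)$ be the selected atom. The same clause takes $p(c)$ to a query whose components either belong to $N'[X\mapsto c]$ or are among the other safe components produced by the step. So $p(c)$ is safe. The remaining atoms of $N[X\mapsto c]$ belong to $N'[X\mapsto c]$ and are safe too.

For a star $M\in\mathcal S$, choose $M^*$ reachable from $M$ in zero or more $\to$-steps with $|U(M^*)|$ least, and put $U_M=U(M^*)$. By the claim, every $N$ reachable from $M^*$ has $U(N)=U_M$. Let $\mathcal F$ consist of the stars on one fixed path from $M$ to $M^*$ and all stars reachable from $M^*$. Let $T_M$ be the set of predicates occurring in $\mathcal F$. Every $N\in\mathcal F$ has $U(N)\supseteq U_M$, which gives (b).

For (c), first suppose that $p$ occurs in a star $N$ reachable from $M^*$. Since $N$ is safe, some clause for $p(X)$ leads to a safe query. The step succeeds, because $X$ is a variable.

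- If the head has a variable argument, then $N\to N'$ with $N'\in\mathcal F$, and the clause is of the second kind.
- If the clause is $p(c)\leftarrow\bar B$, then $\bar B$ and the remaining atoms of $N[X\mapsto c]$ are safe. So is $p(c)$, since it has a step to $\bar B$. Hence $c\in U(N)=U_M$, and the clause is of the first kind.

Any other $p\in T_M$ occurs on the fixed path but not in $M^*$. A $p$-atom is then selected somewhere on that path, and the clause used there is of the second kind. This proves (c), so exposability is in coNP.

*Hardness.* Take a CNF formula with non-empty disjunctions $D_1,\dots,D_n$, and give each literal $\ell$ its own integer $c_\ell$. For each literal $\ell$, propositional variable $y$ and index $j$, take the clauses
$$
\begin{array}{ll}
\mathit{no}_\ell(c_\ell)\leftarrow e(a). & \mathit{no}_\ell(a).\\
\mathit{val}_y(X)\leftarrow \mathit{no}_y(X).\quad & \mathit{val}_y(X)\leftarrow \mathit{no}_{\neg y}(X).\\
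d_j(b)\leftarrow e(a). & d_j(c_\ell).\quad(\ell\in D_j)
\end{array}
$$
and add the fact $e(0)$. The query consists of all atoms $\mathit{val}_y(X)$ and $d_j(X)$.

Suppose the formula is unsatisfiable. Selector first selects all the $\mathit{val}$-atoms. The resulting $\mathit{no}$-atoms list the false literals of an assignment, which falsifies some $D_j$. Selector then selects $d_j(X)$. Every reply produces $e(a)$ or an atom $\mathit{no}_\ell(c_\ell)$, and both are exposable.

Suppose the formula has a satisfying assignment. Defender answers each $\mathit{val}$-atom with the literal that this assignment makes false. The other replies depend on $X$.

- While $X$ is unbound, a $\mathit{no}$-atom is answered by binding $X$ to $a$, and $d_j(X)$ by binding $X$ to the integer of a true literal of $D_j$.
- If $X=a$, each $\mathit{no}$-atom succeeds with its fact, and each $d_j(a)$ gives *false* against $d_j(b)$.
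- If $X$ is the integer of a true literal, each $\mathit{no}$-atom gives *false* against its first clause, and each $d_j$-atom succeeds or gives *false* against a fact.

So the query is safe. Exposability is therefore coNP-hard.

*A computable complete rule.* Decide whether the current query is exposable. If it is, compute and select its best atom, and otherwise select the leftmost atom. This rule is complete by Lemma 1(3). ∎
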